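# Robust option pricing: a short proof of the DeMarzo–Kremer–Mansour bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

DeMarzo, Kremer and Mansour (2016) bound the price of a European call option in a frictionless market, assuming only that the quadratic variation of the stock's log returns is at most a known number $q^2$. We prove their bound, for every strike price and with jumps allowed, by checking a single one-period inequality for an explicit hedge. The same argument gives a stronger result, with $q^2$ in place of the $2q^2$ in their formula. No smaller multiple of $q^2$ is valid in general.

*JEL classification:* C73; D81; G13

*Keywords:* Option pricing; Arbitrage bounds; Quadratic variation; Super-replication; Regret minimization

## 1. Introduction

The literature on regret minimization, which goes back to Blackwell (1956) and Hannan (1957), constructs strategies whose guarantees hold along every sequence of outcomes. The seller of an option wants a guarantee of the same kind. DeMarzo, Kremer and Mansour (2016), henceforth DKM, use this connection to bound option prices without a stochastic model of the stock.

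Their main result (Proposition 6) concerns a call with strike price $K$ on a stock with initial price $S_0$, with the interest rate normalized to zero. If the squared log returns sum to at most $q^2$ on every feasible path, then the no-arbitrage price $C$ of the call satisfies

$$
C\le \sqrt{S_0K}\,\exp\left(\tfrac12\sqrt{2q^2+\ln^2(S_0/K)}\right)-K. \tag{1}
$$

(They write the factor $\sqrt{S_0K}$ as $S_0\exp(-\frac12\ln(S_0/K))$.)

The purpose of this paper is to give a simpler proof. Rather than track the regret that a strategy has accumulated, we track the quadratic variation that the stock has left. Under the assumptions above, our results are:

1) The bound (1) holds with $2q^2$ replaced by $q^2$. The proof expands a square and applies the arithmetic–geometric mean inequality twice (Proposition 1).
2) The coefficient of $q^2$ cannot be lowered further, because the new bound is exact to first order at the money as $q\to0$ (Proposition 2).
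3) The bound also holds with continuous trading, when the log price is a semimartingale whose quadratic variation is almost surely at most $q^2$ (Proposition 3).

Sections 2.1 and 2.2 contain the entire proof of (1).

### 1.1. Relationship to the original proof and to regret minimization

The only earlier proof of (1) that we know is that of DKM, which builds on Hart and Mas-Colell (2000). Table 1 compares it with ours.

**Table 1.** Steps in the two proofs.

| DKM | This paper |
|---|---|
| Bound the norm of the positive part of a two-dimensional regret vector, using Blackwell's orthogonality condition (their Proposition 1) | Expand a scalar square and use $2ab\le a^2+b^2$ |
| Repeat the argument with a two-parameter fictitious initial regret (their Proposition 2) | Not needed |
| Convert an asymmetric regret guarantee into a price (their Proposition 5) | Read the price off the initial wealth |
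| Optimize over both parameters (their equations (15)–(18)) | Not needed |

We keep two of their devices: financing the hedge by borrowing $K$, and comparing a portfolio's return with a geometric average of returns. Our choice of hedge also comes from their paper. The initial portfolio weight of their optimized strategy, shown in their equation (33), is our weight (4) with $2q^2$ in place of $q^2$. Their Section 3.1 suggests restarting the strategy at each date, but they then turn to backward induction. Our contribution is the observation that the restarted rule can be verified directly, and that the factor 2 can then be dropped.

Square-root potentials are familiar in online learning. The minimax strategy of Abernethy et al. (2008) for linear games on a ball divides the cumulative gradient by the square root of its squared norm plus an allowance for the remaining rounds; see also McMahan and Orabona (2014, Theorem 4). There, each round has its own bound, fixed in advance. Here a single budget is reduced by the realized square of each move, so the quadratic terms cancel exactly.

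More generally, proving a dynamic inequality by checking one step for a well-chosen function is Burkholder's method. Osękowski (2005) uses it to compare the first moments of a martingale and its square function, and Foster et al. (2018) apply it to regret. Beiglböck and Siorpaes (2015) prove pathwise inequalities for quadratic variation with hedges of a shape similar to ours. Our proof uses no result from these papers.

### 1.2. Relationship to other option price bounds

Merton (1973) shows that a call is worth no more than the stock, while Black and Scholes (1973) obtain an exact price from a fully specified process. Regret-based bounds, whose assumptions lie between these extremes, appear in DeMarzo et al. (2006). Gofer and Mansour (2011) extend the approach to lookback options, under assumptions that include a bound on single-period returns. Abernethy et al. (2012) recover the Black–Scholes price as a limit of minimax prices when the conditional variance in each period is constrained and the permitted jumps shrink to zero. Like DKM, we constrain only the total realized quadratic variation.

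## 2. A direct hedge and option bounds

### 2.1. The trading model

We use the model of DKM. There are dates $n=0,\dots,N$, a bond with zero interest, and a stock that pays no dividends and has positive prices $S_n=S_{n-1}(1+r_n)$. Trading and borrowing are frictionless. An investor who puts a fraction $w_n$ of her wealth in the stock at date $n-1$, and the rest in the bond, multiplies her wealth by $1+w_nr_n$. The weight $w_n$ may depend only on prices through date $n-1$.

Let $\Phi$ be any nonempty set of feasible paths $r=(r_1,\dots,r_N)$, and define $q=q(\Phi)\ge0$ by

$$
q^2=\sup_{r\in\Phi}\sum_{n=1}^N\big(\ln(1+r_n)\big)^2 .
$$

We assume $q<\infty$, since otherwise (1) is vacuous.

For $K>0$, let $C(S_0,K|\Phi)$ be the infimum of the initial costs of self-financing strategies that pay at least $\max\{S_N-K,0\}$ on every path in $\Phi$. Any higher price for the call admits an arbitrage: sell the call and follow one of these strategies at a lower cost.

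### 2.2. The trading strategy and the price bound

Denote the log moneyness, the log return, and the unused quadratic variation by

$$
x_n=\ln(S_n/K),\qquad d_n=x_n-x_{n-1}=\ln(1+r_n),\qquad v_n=q^2-\sum_{m=1}^n d_m^2 .
$$

On a feasible path $v_n\ge0$, so we can define

$$
R_n=\sqrt{x_n^2+v_n},\qquad U_n=K\exp\left(\frac{x_n+R_n}{2}\right). \tag{2}
$$

Think of $U_n$ as a target for wealth. Because $R_n\ge|x_n|$,

$$
U_n\ge K\exp\left(\frac{x_n+|x_n|}{2}\right)=\max\{S_n,K\}. \tag{3}
$$

The strategy puts the fraction

$$
w_n=\frac12\left(1+\frac{x_{n-1}}{R_{n-1}}\right)\in[0,1] \tag{4}
$$

of its wealth in the stock, with $w_n=1/2$ if $R_{n-1}=0$.

**Proposition 1.** *For all $S_0,K>0$, every $N$, and every set of paths $\Phi$ with $q=q(\Phi)<\infty$,*

$$
C(S_0,K|\Phi)\le U_0-K=\sqrt{S_0K}\,\exp\left(\tfrac12\sqrt{q^2+\ln^2(S_0/K)}\right)-K. \tag{5}
$$

*A hedge with this cost is to borrow $K$ and invest a total of $U_0$ according to (4). In particular, (1) holds.*

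**Proof.** Fix a path in $\Phi$. We claim that in each period the target grows no faster than the portfolio:

$$
U_n\le U_{n-1}(1+w_nr_n). \tag{6}
$$

If $R_{n-1}=0$, then $v_{n-1}=0$, which forces $d_n=0$, and (6) is an equality. Otherwise, expanding the square gives

$$
R_n^2=(x_{n-1}+d_n)^2+v_{n-1}-d_n^2=R_{n-1}^2+2x_{n-1}d_n, \tag{7}
$$

and so

$$
R_n\le\frac{R_{n-1}^2+R_n^2}{2R_{n-1}}=R_{n-1}+(2w_n-1)d_n .
$$

Hence

$$
\frac{U_n}{U_{n-1}}=\exp\left(\frac{d_n+R_n-R_{n-1}}{2}\right)\le e^{w_nd_n}=(1+r_n)^{w_n}\le1+w_nr_n,
$$

where the last step is the weighted arithmetic–geometric mean inequality for the numbers $1+r_n$ and $1$. This proves (6).

By (6) and (3), an initial investment of $U_0$ is worth at least $U_N\ge\max\{S_N,K\}$ at date $N$. Repaying the loan of $K$ leaves at least $\max\{S_N-K,0\}$. □

To see where $R_n$ comes from, note from (3) that the only nonlinear term in $\ln\max\{S_N,K\}$ is $|x_N|/2$. If $x_n$ were a martingale, the Cauchy–Schwarz inequality would bound the date-$n$ expectation of $|x_N|$ by $\sqrt{x_n^2+v_n}$. Equation (7) is the standard identity behind that second-moment calculation, and it holds path by path.

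The weight (4) depends only on the current moneyness and the unused quadratic variation. It ignores the strategy's past performance, as DKM argue an optimal strategy should.

## 3. Tightness and continuous trading

### 3.1. Comparison with the optimal bound

A one-jump example from DKM (their equation (31)) shows that little is lost in (5) for an at-the-money option when $q$ is small. We include the calculation for completeness.

**Proposition 2.** *Let $N\ge1$ and $q>0$, and let $\Phi_q$ be the set of all paths with quadratic variation at most $q^2$. Then*

$$
\tanh(q/2)\le C(1,1|\Phi_q)\le e^{q/2}-1. \tag{8}
$$

*Thus $C(1,1|\Phi_q)=q/2+O(q^2)$ as $q\to0$, and Proposition 1 becomes false if $q^2$ in the formula (5) is replaced by $\lambda q^2$ for any fixed $\lambda\in[0,1)$.*

**Proof.** The upper bound is (5). For the lower bound, consider the two paths on which the stock moves to $e^{\pm q}$ in the first period and then stays there. A hedge that costs $c$ and initially holds $\Delta$ shares must satisfy

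$$
c+\Delta(e^q-1)\ge e^q-1,\qquad c+\Delta(e^{-q}-1)\ge0 .
$$

Adding $e^q$ times the second inequality to the first gives $c\ge(e^q-1)/(e^q+1)=\tanh(q/2)$.

Both ends of (8) equal $q/2+O(q^2)$. With $\lambda q^2$ in place of $q^2$, the upper bound would be $\sqrt\lambda\,q/2+O(q^2)$, which is below the lower bound for small $q$. □

For example, take $S_0=K=100$ and $q=10\%$. The bound (1) is $7.327$, the bound (5) is $5.127$, and no bound valid for $\Phi_q$ can be below $100\tanh(0.05)\approx4.996$. The Black–Scholes price with the same total variance is $3.988$.

### 3.2. Continuous trading

DKM also state their bound for continuous trading with semimartingale prices (their Section 2.6). Our proof carries over, with Itô's formula supplying the two inequalities. We write $[X]$ for the quadratic variation of $X$, including jumps, with $[X]_0=0$.

**Proposition 3.** *Suppose $X_t=\ln(S_t/K)$ is a càdlàg semimartingale on $[0,T]$, $S_0$ is a constant, and $[X]_T\le q^2$ almost surely. Then any initial capital above the right side of (5) suffices to super-replicate the call almost surely, by borrowing $K$ and holding only long positions with the proceeds.*

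**Proof.** Fix $\bar q>q$, and set

$$
R_t=\sqrt{X_t^2+\bar q^2-[X]_t},\qquad w_t=\tfrac12\left(1+X_{t-}/R_{t-}\right)\in[0,1].
$$

The process $R$ is bounded away from zero. Integration by parts gives $R_t^2=R_0^2+2\int_0^tX_{s-}\,dX_s$. When we apply Itô's formula to the square root, the second-order and jump terms are nonpositive by concavity. Hence

$$
R_T\le R_0+\int_0^T(2w_t-1)\,dX_t. \tag{9}
$$

Let $G$ be the wealth process with $G_0=Ke^{(X_0+R_0)/2}$ and $dG_t/G_{t-}=w_t\,dS_t/S_{t-}$. It is positive because $w_t\in[0,1]$. With $[X]^c$ denoting the continuous part of $[X]$, Itô's formula gives

$$
\ln\frac{G_T}{G_0}=\int_0^T w_t\,dX_t+\frac12\int_0^T w_t(1-w_t)\,d[X]^c_t+\sum_{0<t\le T}\Big(\ln\big(1-w_t+w_te^{\Delta X_t}\big)-w_t\Delta X_t\Big).
$$

The second integral is nonnegative, and so is each summand, by concavity of the logarithm. Together with (9), this yields

$$
G_T\ge G_0\exp\left(\int_0^Tw_t\,dX_t\right)\ge Ke^{(X_T+R_T)/2}\ge\max\{S_T,K\}.
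$$

The hedge costs $G_0-K$, which decreases to the right side of (5) as $\bar q\downarrow q$. □

## 4. Concluding remarks

The DKM price bound, with the best possible coefficient on $q^2$, follows from the one-period inequality (6). We close with two comments on the scope of this argument.

*The role of the budget.* Our hedge takes $q$ as an input, as does the optimized strategy with which DKM obtain (1). Their intermediate regret estimates (their Propositions 1 and 2) also describe how gradient strategies perform on paths that exceed the budget. The price bound does not require these estimates, and we neither use nor reprove them.

*Exact prices.* We have shown that (5) is tight only at the money and to first order in $q$. It is not the exact super-replication price: for large $q$, both (1) and (5) exceed Merton's bound $S_0$. The exact price is the subject of the separate recursive analysis in Section 3 of DKM, for which (5) supplies a closed-form upper estimate.
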